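# Fatigue detection at all test levels at once: the price of an unknown gradual change

Claude

*Autonomous unpublished manuscript*

**Abstract.** A runner can be monitored for fatigue by testing every stride at a level $\alpha$ and counting rejections. The best level depends on how the runner tires, which is unknown and changes during the run. We assume only that the power of the local tests does not decrease after the onset of fatigue. We construct one monitor, with false alarm probability at most $\delta$ over an infinite horizon, that competes with the best monitor designed for the true sequence of distributions. No parametric form, smoothness, moment or separation condition is needed. For an onset near $n$, a delay $h$ and $L=\log(n/\delta)$, the relative price in delay and in $L$ is of order
$$L^{-1/3}+\Big(\frac{\log h}{L}\Big)^{2/5}.$$
We prove that no monitor can improve either term. In particular, adaptation to all gradual changes is free to first order when $\log h=o(L)$, and it is not free for delays polynomial in $n$. A version based on sequential ranks needs no knowledge of the baseline distribution.

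## 1. Introduction

Wearable sensors record every stride of a run, so changes in movement can be flagged while the athlete is still running. Fatigue is a difficult change to flag. It starts at an unknown time and grows at an unknown speed. It may appear as a faint shift in all strides, as a few very poor strides, or first as one and then as the other.

Basu and Proksch (2023) proposed a monitor that needs no model of the strides. Each stride is tested at a local level $\alpha$, and the centred number of rejections $M_t(\alpha)$ is compared with a time-uniform martingale bound. Their theory controls false alarms but does not address the delay. They choose $\alpha\approx0.2$ from numerical experiments. They also suggest, without pursuing it, that the time ordering of the signal could be exploited in a statistic of higher criticism type.

Behind both points lies a basic question. Suppose that an oracle knows the distribution of every fatigued stride and designs the best monitor for that runner. Can a single monitor keep up with all such oracles, knowing only that fatigue does not recede?

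**Our contributions.** We answer this question and determine the order of the unavoidable loss.

1. We give an explicit monitor that uses $M_t(\alpha)$ at all levels simultaneously. Its only input parameter is the false alarm probability (Theorem 1).
2. It satisfies a finite-sample oracle inequality, with universal constants, for every stochastically monotone change (Theorem 2). Under a moment condition and for $\log h=o(L)$, its delay is asymptotically that of the oracle (Corollary 1).
3. The loss in the oracle inequality has the optimal order (Theorem 3). Its two terms correspond to two different ways of tiring.
4. The baseline distribution can be replaced by sequential ranks (Theorem 4).

Section 2 sets up the model, and Section 3 contains definitions and related work. The results are in Section 4, and Section 5 applies them to stride distances. All proofs are in the Appendix.

## 2. Basic model assumptions

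Stride $i$ produces a p-value $U_i\in[0,1]$, and the local test at level $\alpha$ rejects when $U_i\le\alpha$. Thus
$$M_t(\alpha)=\sum_{i\le t}\mathbf 1\{U_i\le\alpha\}-t\alpha .$$
The overall null hypothesis states that all local tests keep their level:
$$\mathcal H_\infty:\qquad \mathbb P(U_i\le\alpha\mid U_1,\dots,U_{i-1})\le\alpha\quad\text{for all } i \text{ and }\alpha. \tag{1}$$
Discrete and conservative p-values are allowed.

A *fatigue profile* is any sequence $G=(G_1,G_2,\dots)$ of distribution functions on $[0,1]$ with
$$G_1(\alpha)\le G_2(\alpha)\le\cdots\qquad\text{for all }\alpha. \tag{2}$$
Under a change with onset $\nu$ and profile $G$, the first $\nu$ p-values satisfy (1). The later ones are independent of each other and of the past, and $U_{\nu+i}\sim G_i$.

So $G_i(\alpha)$ is the power of the level-$\alpha$ test $i$ strides after the onset. The $G_i$ may have atoms and need not belong to a common parametric family. Constant profiles are abrupt changes. We do not require $G_1(\alpha)\ge\alpha$, so the martingale may fall before it rises, as in the check-mark trajectories observed by Basu and Proksch.

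## 3. Mathematical preliminaries

Throughout, $0<\delta\le1/2$ and $n\ge2$.

**Definition 1 (Monitors and the oracle).** A monitor is a possibly randomised stopping time $\tau$. It has level $\delta$ if $\mathbb P(\tau<\infty)\le\delta$ under every law in $\mathcal H_\infty$. Its power at delay $h$ is
$$\pi_\tau(G;n,h)=\inf\ \mathbb P(\tau\le\nu+h\mid\tau>\nu),$$
where the infimum runs over the onsets $n\le\nu<2n$ and the pre-change laws allowed by (1). The oracle power is
$$\pi^*_\delta(G;n,h)=\sup\{\pi_\tau(G;n,h):\ \tau\text{ has level }\delta\}.$$
The oracle may therefore use $G$, $n$ and $h$.

**Definition 2 (Information).** Let $\bar G_i$ be the least concave majorant of $G_i$ on $[0,1]$. Let $g_i$ be its left derivative, with $g_i(0)=\infty$. Put
$$I_i=\int\log g_i\,dG_i,\qquad Z_h(u)=\sum_{i\le h}\log g_i(u_i),\qquad Q=G_1\otimes\dots\otimes G_h,$$
with $Z_h(u)=\infty$ if some $u_i=0$. If $G_i$ has a nonincreasing density, then $I_i$ is its Kullback–Leibler divergence from the uniform law.

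**Definition 3 (Block statistic).** Let $\mathcal D$ be the set of nonincreasing functions $g:[0,1]\to[0,\infty]$ with $\int g\le1$. For a block of $m$ p-values put
$$T(u_1,\dots,u_m)=\sup_{g\in\mathcal D}\sum_{i\le m}\log g(u_i).$$

**Remark 1.** The statistic $T$ is nonincreasing in each argument, and it is infinite if some $u_i=0$. Otherwise it can be read off from the martingales. For the block ending at time $t$, take the least concave majorant of the rejection count
$$\alpha\mapsto M_t(\alpha)-M_{t-m}(\alpha)+m\alpha .$$
If its increasing linear pieces have rises $k_j$ and widths $\Delta_j$, then by Grenander (1956)
$$T=\sum_j k_j\log\frac{k_j}{m\Delta_j}. \tag{3}$$
The corners of the majorant are the levels that the data select for this block.

### 3.1 Related literature

#### 3.1.1 Change point detection

Lorden (1971) and Lai (1998) proved first-order optimality with an unknown post-change parameter. The closest work on gradual change is Liang, Tartakovsky and Veeravalli (2021). They obtain first-order optimality for nonstationary post-change laws that are known up to a finite-dimensional parameter. Their growth condition corresponds to our $\log h=o(L)$. Hou et al. (2023) treat unknown nonstationary laws by optimising against a least favourable one, whereas we compete with the oracle for each law separately.

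For an abrupt change, asymptotically optimal nonparametric procedures are known. They use density estimation (Liang and Veeravalli, 2023), e-detectors (Saha and Ramdas, 2026) or conformal martingales (Bhattacharyya and Ramdas, 2026). Liu, Prinster and Orabona (2026) give finite-sample delay bounds with a fixed reference sample. These methods are not restricted to one-sided changes, as ours is. We are not aware, however, of an earlier oracle inequality that is uniform over the class (2), or of a matching lower bound.

#### 3.1.2 Higher criticism and monotone densities

Birnbaum (1954) showed that there is no single best way to combine p-values. Higher criticism (Donoho and Jin, 2004) maximises over one level at a time, while (3) adds up evidence from many levels. The statistic (3) is the likelihood ratio statistic for uniformity against a decreasing density; see Groeneboom and Pyke (1983) and Woodroofe and Sun (1999).

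Our proofs borrow three classical tools. They are the cycle decomposition of the convex minorant of a random walk (Spitzer, 1956; Abramson and Pitman, 2011), least favourable pairs in the spirit of Huber and Strassen (1973), and the second moment method for lower bounds (Ingster and Suslina, 2003).

#### 3.1.3 Martingale bounds

The bounds of Basu and Proksch build on Balsubramani (2014) and Howard et al. (2020), and grow like $\sqrt{t\log\log t}$. Since $M_t(\alpha)$ rises by less than one per stride, the delay after a late onset $\nu$ is typically at least of order $\sqrt\nu$. For a fixed change with positive information and a finite second moment of $\log g_i$, Corollary 1 gives a delay of order $\log\nu$.

## 4. Theoretical results

For $0<\eta<1$ define
$$\Lambda(m,\eta)=\frac{3}{2\eta}+\frac{\log(em)}{\sqrt\eta},\qquad 
\ell(t,B)=\log\frac{2B(B+1)\,t\log_2^2(4t)}{\delta},$$
and let
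$$\Gamma(t,m,B)=\min_{0<\eta<1}\frac{\ell(t,B)+B\Lambda(m,\eta)}{1-\eta}. \tag{4}$$
Call a pair of integers $(m,B)$ *active* at time $t$ if $m\in\{1,2,4,\dots\}$ divides $t$ and
$$1\le B\le\min\{t/m,\ 28\log^{1/3}(t/\delta)\}.$$
Let $\widehat\tau$ be the first time $t$ at which, for some active pair, the sum of $T$ over the last $B$ blocks of length $m$ is at least $\Gamma(t,m,B)$.

**Theorem 1.** The monitor $\widehat\tau$ has level $\delta$.

For integers $1\le h\le n$ put
$$L=\log\frac n\delta,\qquad r=L^{-1/3}+\Big(\frac{\log h}{L}\Big)^{2/5}. \tag{5}$$

**Theorem 2 (Oracle inequality).** There is a universal constant $C$ such that, for every fatigue profile $G$ and all $1\le h\le n$,
$$\pi_{\widehat\tau}\big(G;n,(1+r)h\big)\ \ge\ \pi^*_{\delta e^{-CrL}}(G;n,h)-e^{-rL}.$$

The comparison makes two allowances of the same relative order. Our monitor may take $1+r$ times as long, and the oracle works with $(1+Cr)L$ in place of $L$. The next theorem shows that this order cannot be reduced.

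**Theorem 3 (Lower bound).** There are universal constants $c,\kappa,C_1>0$ with the following property. Let $L\ge C_1$ and $C_1L^{2/3}\le h\le\sqrt n$. Let $\tau$ be any monitor with $\mathbb P(\tau<\infty)\le\delta$ for independent uniform p-values. Then there are a profile $G$ and an onset $\nu\in[n,2n)$ such that, with independent uniform p-values before the onset,
$$\mathbb P\big(\tau\le\nu+(1+cr)h\mid\tau>\nu\big)\ \le\ \pi^*_{\delta e^{-crL}}(G;n,h)-\kappa .$$
The $G_i$ have nonincreasing densities bounded by $\exp(3L^{1/3})$. If $\log h\ge L^{1/6}$, then any $\kappa<1$ is possible, with $c$ and $C_1$ depending on $\kappa$.

In Theorem 3 the monitor may know $n$ and $h$. The loss is caused only by ignorance of the profile.

When single strides do not dominate the evidence, the allowance in the level can be removed. Let
$$h_L=\min\{h: I_1+\dots+I_h\ge L\}.$$

**Corollary 1.** Consider any sequence of triples $(n,\delta,G)$ with $L\to\infty$, $2h_L\le n$ and $\log h_L=o(L)$. Suppose that
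$$\int\log^2 g_i\,dG_i\le VI_i<\infty\quad\text{for } i\le2h_L,\qquad\text{where } V=o(L).$$
Then, for every $\varepsilon\in(0,1)$,
$$\pi_{\widehat\tau}\big(G;n,(1+\varepsilon)h_L\big)\to1\qquad\text{and}\qquad \pi^*_\delta\big(G;n,(1-\varepsilon)h_L\big)\to0 .$$

For example, a unit-variance Gaussian feature whose mean grows by a fixed amount $a$ per stride is detected after $(1+o(1))(6L/a^2)^{1/3}$ strides. The monitor knows neither $a$ nor that the change is a linear drift in location.

### 4.1 Properties of the bounds

**Origin of the exponents.** Because of (2), a function $g$ suited to one stride works at least as well on later strides. The proof uses this to replace the profile by about $1/\eta$ constant pieces, at the cost of a fraction $\eta$ of the delay. The threshold (4) then exceeds $L$ by an amount of order
$$\eta L+\eta^{-2}+\eta^{-3/2}\log h .$$
Balancing the first term against the other two gives (5).

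**Two ways of tiring.** The term $L^{-1/3}$ is forced by *stumbles*: rare, extreme strides whose sizes range over many orders of magnitude. The term $(\log h/L)^{2/5}$ is forced by a *faint drift* spread over about $\log h$ scales of $\alpha$. The second mechanism takes over at $\log h=L^{1/6}$.

**The limit of adaptation.** Fix $\delta$ and let $h=\lfloor n^\theta\rfloor$ with $0<\theta\le1/2$. Then $r$ stays away from zero, so every monitor loses a constant factor on some profile. The faint drifts responsible for this satisfy the moment condition of Corollary 1 with bounded $V$.

**No single level suffices.** Take the faint drift with density $1+\lambda f$ from Appendix A.4. At every level $\alpha$, the outcome of the local test has Kullback–Leibler information at most
$$\frac{\lambda^2\big(\int_0^\alpha f\big)^2}{\alpha(1-\alpha)}\le8\lambda^2 .$$
The p-value has information of order $\lambda^2\log h$. Logarithmic losses of this kind are known in quantised testing (Pensia, Jog and Loh, 2022).

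### 4.2 Monitoring procedure

**Algorithm 1.** Fix $\delta$. At each time $t=1,2,\dots$:

1. For every power of two $m$ dividing $t$, sort the last $m$ p-values by merging their two sorted halves.
2. Compute the least concave majorant for this block and store the value (3).
3. Raise the alarm if, for some active pair $(m,B)$, the last $B$ stored values for length $m$ sum to at least $\Gamma(t,m,B)$.

Steps 1 and 2 take time linear in $m$. The thresholds do not depend on the data. Given them, the amortised cost is $O(\log(t/\delta))$ operations per stride.

## 5. Case study: stride distances with an unknown baseline

### 5.1 Modelling the data

In the application of Basu and Proksch, stride $t$ is summarised by its distance $D_t$ from a reference curve. We regard that curve as fixed by earlier data. The rested distribution $P_0$ of the distances is unknown, so the exact p-values $U_t=P_0([D_t,\infty))$ are not available. Freezing an estimated quantile would leave a small linear drift in $M_t(\alpha)$, which matters over an infinite horizon.

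We use instead the sequential ranks
$$\widehat U_t=\frac1t\,\#\{j\le t: D_j\ge D_t\}.$$
Let $\widehat\tau_{\rm rank}$ be Algorithm 1 applied to them.

### 5.2 Results

A rank cannot be smaller than $1/t$, so ranks limit the evidence that one stride can provide. We account for this with the capped profile
$$G_i^\circ(\alpha)=\min\{G_i(\alpha),\,n^{1/5}\alpha\}.$$
It equals $G$ whenever the $G_i$ have densities bounded by $n^{1/5}$.

**Theorem 4.** For every independent and identically distributed stream, $\mathbb P(\widehat\tau_{\rm rank}<\infty)\le\delta$.

Now let the $D_t$ be independent, with law $P_0$ up to an onset $\nu\in[n,2n)$ and stochastically nondecreasing laws afterwards. Let $G$ be the profile of the exact p-values. There is a universal constant $C$ such that, for $1\le h\le n^{1/5}$,
$$\mathbb P\big(\widehat\tau_{\rm rank}\le\nu+(1+r)h\mid\widehat\tau_{\rm rank}>\nu\big)\ \ge\ \pi^*_{\delta e^{-CrL}}(G^\circ;n,h)-e^{-rL}-4e^{-2n^{1/5}} .$$

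The oracle on the right knows the baseline as well as the profile. The order $r$ is again optimal for $\delta\ge1/n$, large $n$ and $C_1L^{2/3}\le h\le n^{1/5}$. Indeed, Theorem 3 applies to every distribution-free monitor, and its profiles then satisfy $G^\circ=G$.

**Pooling features.** Suppose that $d$ candidate features are available, such as joints, sensors and their maxima or averages. Running the monitor on each at level $\delta/d$ is valid under any dependence between the features of a stride. This replaces $L$ by $L+\log d$. For $\log d\le rL$, the best of the $d$ features is therefore matched at the same order $r$.

### 5.3 Conclusion

For delays with $\log h=o(L)$, neither the local level nor the course of fatigue has to be specified in advance. Monotonicity alone gives first-order oracle performance, and (5) is the exact order of the remaining loss in the range of Theorem 3.

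We have not optimised the constants, and the lower-order terms in (4) are not negligible for runs of a few thousand strides. Serial dependence that violates (1) is not covered.

## Appendix: Proofs of the theoretical results

**Outline.** Lemma 1 bounds an exponential moment of $T$ and gives Theorem 1. Lemma 2 constructs a least favourable null law. Lemmas 3 and 4 then bound the oracle from above and our monitor from below by the same quantity $Q(Z_h\ge x)$. For Theorem 3, we hide information in random bumps of the densities, kept small enough to preserve (2).

### A.1 Proof of Theorem 1

**Lemma 1.** For $m$ independent uniform p-values and $0<\eta<1$,
$$\log\mathbb E\,e^{(1-\eta)T}\le\Lambda(m,\eta).$$

*Proof.* Write the order statistics as $S_j/S_{m+1}$, where $S_j=E_1+\dots+E_j$ and the $E_j$ are independent standard exponential variables. The pieces in (3) correspond to the faces of the convex minorant of the walk $(j,S_j)_{0\le j\le m}$. Let these faces have lengths $k_j$ and increments $x_j$, and put $d(k,x)=k\log(k/x)+x-k$. Then
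$$T=\sum_jk_j\log\frac{k_j}{x_j}+m\log\frac{S_{m+1}}m\ \le\ \sum_jd(k_j,x_j)+E_{m+1}.$$
The last term is independent of the others and contributes a factor $1/\eta$ to the expectation.

A composition $(k_1,\dots,k_q)$ of $m$ is the sequence of face lengths exactly when each stretch of the walk lies above its chord and the slopes increase. Almost surely, exactly one of the $k$ cyclic rotations of a stretch of length $k$ lies above its chord. Given the increment of the stretch, this event therefore has probability $1/k$.

The stretches are independent. Summing over all compositions with $q$ parts and symmetrising, we may replace the ordering of the slopes by a factor $1/q!$. With $w_k=\mathbb E\,e^{(1-\eta)d(k,S_k)}$, this gives
$$\mathbb E\,e^{(1-\eta)\sum_jd(k_j,x_j)}=\sum_{q\ge1}\frac1{q!}\sum_{k_1+\dots+k_q=m}\ \prod_{j\le q}\frac{w_{k_j}}{k_j}\ \le\ \exp\sum_{k\le m}\frac{w_k}k .$$

A gamma integral shows that $w_k=\gamma(k\eta)/(\eta\gamma(k))$, where
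$$\gamma(x)=x!\,(e/x)^x=\int_{-x}^\infty(1+z/x)^xe^{-z}\,dz .$$
Stirling's bound gives $\gamma(k)\ge\sqrt{2\pi k}$. For $z\le0$ the integrand is at most $e^{-z^2/(2x)}$. For $z\ge0$ substitute $z=s+\sqrt{2xs}$. Then $1+z/x\le\exp\sqrt{2s/x}$, so the integrand is at most $e^{-s}$. Hence
$$\gamma(x)\le\sqrt{\pi x/2}+\int_0^\infty e^{-s}\Big(1+\sqrt{\frac x{2s}}\Big)ds=1+\sqrt{2\pi x}.$$
It follows that $w_k\le\eta^{-1/2}+\eta^{-1}(2\pi k)^{-1/2}$. To finish, use
$$\sum_{k\le m}\frac1k\le\log(em),\qquad \frac{\zeta(3/2)}{\sqrt{2\pi}}<1.05,\qquad \log\frac1\eta\le\frac1{e\eta}.\qquad\square$$

Under (1), the randomised conditional probability integral transform gives independent uniform variables $V_i\le U_i$. Since $T$ is nonincreasing, it suffices to treat independent uniform p-values. By Lemma 1 and Markov's inequality, a triple $(t,m,B)$ triggers an alarm with probability at most $e^{-\ell(t,B)}$. Writing $t=jm$, the sum of these probabilities is at most
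$$\delta\sum_{m=1,2,4,\dots}\frac1{2m}\ \sum_{B\ge1}\frac1{B(B+1)}\ \sum_{j\ge1}\frac1{j\log_2^2(4j)}\ \le\ \delta .\qquad\square$$

### A.2 Proof of Theorem 2 and Corollary 1

We use two elementary facts. First, suppose that $dQ'=e^ZdP'$ on $\{Z<\infty\}$. Then every test $0\le\Psi\le1$ satisfies
$$\mathbb E_{Q'}\Psi\le Q'(Z\ge x)+e^x\,\mathbb E_{P'}\Psi\qquad(x\in\mathbb R). \tag{6}$$

Second, let the p-values be independent under $P$, and let $P(\tau<\infty)\le\delta\le1/2$. There are $\lceil n/h\rceil$ onsets $\nu=n+kh<2n$, and their windows $(\nu,\nu+h]$ are disjoint. One of them therefore satisfies
$$P(\tau\le\nu+h\mid\tau>\nu)\le2\delta h/n. \tag{7}$$
Let $\Psi(u_1,\dots,u_h)$ be the probability, given $\tau>\nu$, that the monitor stops when it is next fed $u_1,\dots,u_h$. The size of this test is the left side of (7). Its power is the conditional detection probability for a change at $\nu$.

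**Lemma 2.** The law of $g_i(U)$ is the same for $U\sim G_i$ and for $U\sim\bar G_i$. Moreover, there is a distribution function $F_i$ with $F_i(u)\le u$ for all $u$ and $dG_i=g_i\,dF_i$ on $(0,1]$.

*Proof.* We drop the index. The function $G$ is upper semicontinuous. Its majorant $\bar G$ is continuous, agrees with $G$ at $0$ and $1$, and is linear near every point where $\bar G>G$.

For $0<y<\infty$, the set $\{g\ge y\}$ is an interval $[0,u_y]$. If $0<u_y<1$, then $\bar G$ is not linear near $u_y$. So $G(u_y)=\bar G(u_y)$ in all cases, which proves the first claim.

Define $dF=dG/g$ on $\{0<g<\infty\}$ and $dF=du$ on $\{g=0\}$. The same construction with $\bar G$ in place of $G$ gives Lebesgue measure. By the first claim, $F$ is a probability measure, and $F(u)=u$ wherever $g(u)=0$. If $y=g(u)\in(0,\infty)$, then
$$F(u)=\int_{\{g>y\}}\frac{dG}g+\frac{G(u)-G\{g>y\}}y=u-\frac{\bar G(u)-G(u)}y\le u.\qquad\square$$

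**Lemma 3.** For every $x$ and every $\delta'\le1/2$,
$$\pi^*_{\delta'}(G;n,h)\le Q(Z_h\ge x)+2\delta'he^x/n .$$

*Proof.* Let the p-values be independent and uniform up to time $n$, and afterwards follow $F_1,\dots,F_h$ cyclically. This law belongs to $\mathcal H_\infty$. Choose the onset by (7). Then apply (6) with $P'=F_1\otimes\dots\otimes F_h$ and $Q'=Q$. $\square$

If the $G_i$ are concave, the $F_i$ are uniform. In that case Theorem 2 also holds against an oracle that only has to deal with independent uniform null p-values.

**Lemma 4.** There is a universal constant $C_0$ such that, for every profile, all $1\le h\le n$ and every $x$,
$$\pi_{\widehat\tau}\big(G;n,(1+r)h\big)\ge Q(Z_h\ge x)-e^{L+C_0rL-x}.$$

*Proof.* **Choice of blocks.** We have $L>1$ and $r\le2$. Put $\eta=r/4$. Let $m$ be the largest power of two with $3(m-1)\le\eta h$, and let $B=\lceil h/m\rceil$. Then
$$\eta h/6<m\le h,\qquad B\le7/\eta\le28L^{1/3},\qquad Bm\le2h .$$
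Given the onset $\nu$, let $s$ be the first multiple of $m$ with $s\ge\nu+m-1$, and put $t=s+Bm$. Then
$$n\le t\le\nu+h+3(m-1)\le\nu+(1+\eta)h\le4n,$$
and $(m,B)$ is active at time $t$.

**The threshold.** We have $\ell(t,B)\le L+O(\log(eL))$. By (4),
$$\Gamma:=\Gamma(t,m,B)\le(1+2\eta)\,\ell(t,B)+21\eta^{-2}+14\eta^{-3/2}\log(eh).$$
By (5), each of $r^{-2}$, $r^{-3/2}$ and $r^{-3/2}\log h$ is at most $rL$, and $rL\ge L^{2/3}$. Hence $\Gamma\le L+C_0rL$.

**The statistic.** For $1\le i\le Bm$ put $i'=\min\{m\lceil i/m\rceil,h\}$. This index is constant on each block, and $i'\le s+i-\nu$. By (2) and quantile coupling, there are independent variables $U_i'\sim G_{i'}$, independent of the pre-change data, with $U_{s+i}\le U_i'$. Using the function $g_{i'}\in\mathcal D$ in each block gives
$$\sum_{\text{blocks}}T\ \ge\ Z':=\sum_{i\le Bm}\log g_{i'}(U_i'). \tag{8}$$

By Lemma 2, $Z'$ has the same law when $(U'_i)$ is drawn from $Q'=\bigotimes_{i\le Bm}\bar G_{i'}$. Under that law, $Z'$ is the log-likelihood ratio with respect to Lebesgue measure.

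Let $A=\{Z_h\ge x\}$, viewed as a subset of $[0,1]^{Bm}$. Its Lebesgue measure is at most $e^{-x}$ by Markov's inequality. Its indicator is nonincreasing, and $\bar G_{i'}\ge G_i$ for $i\le h$. So (6) yields
$$Q(Z_h\ge x)\le Q'(A)\le\mathbb P(Z'\ge\Gamma)+e^{\Gamma-x}.$$
The event $\{Z'\ge\Gamma\}$ is independent of $\{\widehat\tau>\nu\}$ and implies $\widehat\tau\le t$. $\square$

**Proof of Theorem 2.** Take $x=L+(C_0+2)rL$, $C=C_0+6$ and $\delta'=\delta e^{-CrL}$ in Lemmas 3 and 4. Since $\log h\le rL$ and $rL\ge1$, the two error terms add up to at most
$$e^{-2rL}+2e^{-3rL}\le e^{-rL}.\qquad\square$$

**Proof of Corollary 1.** For $i<2h_L$, monotonicity, Gibbs' inequality and Lemma 2 give
$$I_i\le\int\log g_i\,d\bar G_{i+1}\le I_{i+1}.$$
Also $I_i^2\le VI_i$, so $I_i\le V$ and $h_L\ge L/V\to\infty$. For $h\le2h_L$ we have $\operatorname{Var}_QZ_h\le V\,\mathbb E_QZ_h$.

For $h=\lceil(1+\varepsilon/2)h_L\rceil$, monotonicity of the $I_i$ gives $\mathbb E_QZ_h\ge(1+\varepsilon/2)L$. By Chebyshev's inequality, $Q(Z_h\ge(1+\varepsilon/4)L)\to1$. Since $r\to0$, Lemma 4 proves the first claim.

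For $h=\lfloor(1-\varepsilon)h_L\rfloor$, we eventually have
$$\mathbb E_QZ_h\le\frac{hL}{h_L-1}\le(1-\varepsilon/2)L .$$
Chebyshev's inequality and Lemma 3 with $x=(1-\varepsilon/4)L$ prove the second claim. $\square$

### A.3 Proof of Theorem 4

For an independent and identically distributed stream, the smoothed sequential ranks are independent and uniform (Vovk, Nouretdinov and Gammerman, 2003). The $\widehat U_t$ are at least as large. The level therefore follows from Theorem 1 and the monotonicity of $T$.

For the power, we use the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990). It states that the empirical distribution function of $\nu$ independent observations deviates from the true one by more than $z$ with probability at most $2e^{-2\nu z^2}$. Take $z=n^{-2/5}$. The exceptional event depends only on the pre-change data. Given $\widehat\tau_{\rm rank}>\nu$, it has probability at most $4e^{-2n^{1/5}}$. Outside it, for $\nu<t\le\nu+2h$,
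$$\widehat U_t\le U_t+n^{-2/5}+2h/n\le U_t+\epsilon,\qquad\text{where }\epsilon=3n^{-2/5}.$$

Now repeat the proof of Lemma 4 with the profile $G^\circ$. The coupling $U_{s+i}\le U_i'$ still exists because $G^\circ\le G$. The slopes $g$ of this profile are at most $K=n^{1/5}$ on $(0,1]$. Replace each of them by
$$\tilde g(u)=\frac{\min\{g((u-\epsilon)_+),K\}}{1+K\epsilon}\in\mathcal D .$$
Then $\tilde g(\widehat U_{s+i})\ge g(U_i')/(1+K\epsilon)$. Since $BmK\epsilon\le6$, inequality (8) holds with $Z'-6$ in place of $Z'$.

Lemma 4 thus holds for $\widehat\tau_{\rm rank}$ with $C_0+6$ in place of $C_0$ and an additional error $4e^{-2n^{1/5}}$. Conclude as in the proof of Theorem 2. $\square$

### A.4 Proof of Theorem 3

Limits are taken as $\min\{L,h/L^{2/3}\}\to\infty$ and are uniform in the other parameters. Put $L_0=L-\log h$, which lies in $[L/2,L]$. The constant $c\le1/8$ is chosen last, and the constants implied by $\asymp$ do not depend on it.

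**Step 1: A family of profiles.** Choose parameters as follows.

| | Faint drift: $\log h\ge L^{1/6}$ | Stumbles: $\log h<L^{1/6}$ |
|---|---|---|
| $\beta$ | $1/2$ | $1$ |
| $J$ | $\lfloor\frac14\log h\rfloor$ | $\lceil L^{1/3}\rceil$ |
| $K$ | $\lceil(L/J)^{1/5}\rceil$ | $1$ |
| $B$ | $K^2$ | $J$ |
| $u_0$ | $1/2$ | $L/(hJ^2)$ |
| $\lambda$ | $\sqrt{\mu L/(hJ)}$ | $\mu u_0$ |

The number $\mu$ will lie in a fixed compact subset of $(0,\infty)$. In both cases
$$B\asymp1/r,\qquad B=o(rh),\qquad BJK\asymp rL .$$
Put $s=\lceil crh\rceil$ and $m=\lfloor(h-s)/B\rfloor$. Eventually $h/2\le mB\le h-s$ and $u_0\le1/2$.

Let $u_k=u_0e^{-k/K}$. Define cells $\mathcal C_k=(u_{k+1},u_k]$ for $0\le k<2JK$, and $\mathcal C_{2JK}=[0,u_{2JK}]$. Let $\phi$ equal $\phi_k=u_k^{-\beta}$ on $\mathcal C_k$ and vanish on $(u_0,1]$. Put
$$\bar\phi=\int\phi,\qquad f=\phi-\bar\phi,\qquad q_b=1+\lambda\Big(1+\frac{b-1}B\Big)f\quad(1\le b\le B+1).$$
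For the drift, $\bar\phi\le\sqrt2$ and $\lambda\to0$. For stumbles, $\bar\phi\asymp J$ and $u_0J\asymp L^{2/3}/h\to0$. In both cases $\lambda\bar\phi\to0$, so the $q_b$ are eventually positive nonincreasing densities.

Let $\psi_k$ equal $1$ on the left half of $\mathcal C_k$, $-1$ on its right half, and $0$ elsewhere. For an array $\omega$ of zeros and ones, put
$$q_{b,\omega}=q_b+\lambda\sum_{k<JK}\omega_{bk}\,a_k\psi_k,\qquad a_k=\frac{\phi_k}{8K}\qquad(1\le b\le B).$$
The profile $G^\omega$ uses $q_{b,\omega}$ on the $b$-th block of $m$ strides. It uses $q_{B+1}$ on all later strides.

*The densities are nonincreasing.* Within a cell this is clear. Between cells it follows from
$$\frac{\phi_{k+1}-\phi_k}{\phi_{k+1}+\phi_k}=\tanh\frac\beta{2K}\ge\frac1{8K},$$
and at $u_0$ it follows from $a_0\le\phi_0$.

*The ordering (2) holds.* Let $H(u)=\int_0^uf\ge0$. The distribution functions of $q_b$ and $q_{b+1}$ differ by $\lambda H/B$. A bump changes the distribution function only on $\mathcal C_k$, where it raises it by at most
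$$\lambda a_k|\mathcal C_k|\le\lambda\frac{\phi_ku_k}{8K^2}.$$
For $u\le u_0$ we have $\int_0^u\phi\ge2u\bar\phi$, and hence $H(u)\ge\frac12\int_0^u\phi$. On a cell $\mathcal C_k$ with $k<JK$, this gives:

- for the drift, $H/B\ge\phi_ku_k/(2eK^2)$;
- for stumbles, $H/B\ge1/4$, because each of the cells $\mathcal C_J,\dots,\mathcal C_{2J-1}$ contributes $1-1/e$ to the integral. Here $\phi_ku_k=1$.

So the distribution function of $q_{b,\omega}$ lies between those of $q_b$ and $q_{b+1}$. Every $G^\omega$ is therefore a fatigue profile.

**Step 2: Orders of magnitude.** Let $Q_\omega$ be the law of the first $mB$ post-change p-values, and let $Q_0$ be this law for $\omega=0$. Let $Y$ be the log-density of $Q_0$. It depends only on the cells into which the p-values fall, and the bumps do not change the cell probabilities. Hence $Y$ has the same law under every $Q_\omega$. Write $\sigma^2$ for its variance, and put
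$$v_{bk}=m\int_{\mathcal C_k}\frac{(\lambda a_k)^2}{q_b},\qquad W=\sum_{b\le B}\sum_{k<JK}v_{bk}.$$

*Faint drift.* Here $\phi\le\sqrt2\,h^{1/4}$, so $\lambda\|f\|_\infty\to0$. Also $\int\phi^2=2JK(1-e^{-1/K})+1$, so $\int f^2\asymp J$. Taylor expansion gives
$$\int q_b\log q_b\asymp\frac{\mu L}h,\qquad \sigma^2\asymp L,\qquad v_{bk}\asymp\frac h{K^2}\cdot\frac L{hJ}\cdot\frac1{K^3}\asymp1 .$$

*Stumbles.* On $\mathcal C_k$ we have $\log q_b=k+O(1)$, and the cell has probability of order $u_0(\mu+e^{-k})$. On $(u_0,1]$ we have $\log q_b=O(u_0J)=o(1)$. Summing over $k\le2J$ gives
$$\int q_b\log q_b\asymp\mu u_0J^2=\frac{\mu L}h,\qquad \sigma^2\asymp hu_0J^3\asymp L^{4/3},\qquad v_{bk}\asymp\frac hJ\,u_0\asymp1 .$$

In both cases $W\asymp rL$, and the densities are eventually at most $\exp(3L^{1/3})$. The independent summands of $Y$ are uniformly $o(\sigma)$.

For each fixed $\mu$, the first estimate in either display eventually holds with constants independent of $\mu$. We can thus fix $\mu_-<\mu_+$ such that $\mathbb EY\le L/4$ at $\mu_-$ and $\mathbb EY\ge L$ at $\mu_+$. All the estimates are uniform on $[\mu_-,\mu_+]$. In particular, $e^{v_{bk}}-1\le C_2v_{bk}$ for a universal $C_2$.

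Fix a universal $p\in(0,1)$ so small that $C_2p\le1/192$ and
$$y:=pW/96\le L/16$$
on this interval. Then $y\asymp rL$. By continuity, we may choose $\mu$ so that
$$\mathbb EY=L_0-4y. \tag{9}$$

**Step 3: The bumps help only if they are known.** Draw the $\omega_{bk}$ independently with mean $p$. Let $\bar Q$ be the resulting mixture of the $Q_\omega$, and put
$$R=\log\frac{dQ_\omega}{dQ_0},\qquad \bar R=\log\frac{d\bar Q}{dQ_0},\qquad W_\omega=\sum_{b,k}\omega_{bk}v_{bk}.$$
For $0\le a\le1$ we have $(\sqrt{1+a}+\sqrt{1-a})/2\le1-a^2/8$. It follows that $\mathbb E_{Q_\omega}e^{-R/2}\le e^{-W_\omega/8}$, and so
$$Q_\omega(R\le W_\omega/8)\le e^{-W_\omega/16}.$$
By Chebyshev's inequality, $W_\omega\ge pW/2=48y$ with probability tending to one. Under the joint law of $\omega$ and the data, therefore,
$$\mathbb P(R\ge6y)\to1. \tag{10}$$

On the other hand, if $\omega'$ is an independent copy of $\omega$,
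$$\mathbb E_{\bar Q}\,e^{\bar R}=\mathbb E\prod_b\Big(1+\frac1m\sum_k\omega_{bk}\omega'_{bk}v_{bk}\Big)^m\le\prod_{b,k}\big(1+p^2(e^{v_{bk}}-1)\big)\le e^{C_2p^2W}\le e^{y/2}.$$
Consequently,
$$\bar Q(\bar R>y)\le e^{-y/2}\to0. \tag{11}$$

**Step 4: The oracle.** Put $\delta'=\delta e^{-crL}$. Knowing $\omega$, the oracle inspects the windows of $mB$ strides that follow the times $n,n+s,n+2s,\dots$, up to the first such time that is at least $2n-1$. There are at most $3n/s$ windows. It raises an alarm when the log-density of $Q_\omega$, evaluated on a window, reaches
$$x=\log\frac{3n}{s\delta'} .$$
The densities are nonincreasing, so their product has expectation at most one under (1). This monitor therefore has level $\delta'$. For small $c$, eventually
$$x\le L_0+crL+\log\frac3{cr}\le L_0+y .$$

For any onset $\nu\in[n,2n)$, one of the windows lies in $(\nu,\nu+h]$. By (2), its p-values are stochastically at most as large as under $Q_\omega$. Hence $\pi^*_{\delta'}(G^\omega;n,h)\ge Q_\omega(Y+R\ge x)$. Averaging over $\omega$ and using (10),
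$$\mathbb E\,\pi^*_{\delta'}(G^\omega;n,h)\ \ge\ \mathbb P(Y\ge L_0-5y)-o(1). \tag{12}$$

**Step 5: An arbitrary monitor.** Let $h'=\lfloor(1+cr)h\rfloor\le2h$. Apply (7) to the uniform law with delay $h'$. This gives an onset $\nu$, not depending on $\omega$, and a test of size at most $4e^{-L_0}$.

The log-density of the mixture on $h'$ strides is $Y+\bar R+Y_1$, where $Y_1$ is the sum of $\log q_{B+1}$ over the last $h'-mB$ strides. Since $h'-mB\le2crh+B+1$, Step 2 gives
$$\mathbb EY_1=O(crL)+o(rL).$$
As $Y_1$ is a log-likelihood ratio, $\mathbb P(Y_1\le-z)\le e^{-z}$, and so $\mathbb EY_1^+\le\mathbb EY_1+1$. Markov's inequality gives $\mathbb P(Y_1>y)\le C_3c+o(1)$ for a universal $C_3$.

Now apply (6) at the threshold $L_0-y$ and use (11). We obtain
$$\mathbb E\,\mathbb P_\omega(\tau\le\nu+h'\mid\tau>\nu)\ \le\ \mathbb P(Y\ge L_0-3y)+C_3c+o(1). \tag{13}$$

**Step 6: Conclusion.** By (9), (12) and (13), the average over $\omega$ of the oracle's advantage is at least
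$$\mathbb P(|Y-\mathbb EY|<y)-C_3c-o(1).$$
For stumbles, $\sigma\asymp y$ and the summands of $Y$ are $o(\sigma)$. By the Berry–Esseen theorem, the first term is then bounded below by a positive universal constant. For the faint drift, $\sigma\asymp\sqrt L=o(y)$, so the first term tends to one by Chebyshev's inequality.

Choose $c$ small and then $C_1$ large. Some $\omega$ attains at least the average advantage, which proves both assertions. $\square$
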